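# Extremal Trajectories, Maxwell Strata and Cut Time in Sub-Riemannian Problem on Unit Timelike Vectors of Minkowski Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group $\mathrm{SH}(2)$ of motions of the pseudo Euclidean plane is the case $N=1$ of the manifold $M_N=\mathbb R^{N,1}\times H^N$ of future unit vectors of Minkowski space. We study the sub-Riemannian problem on $M_N$ in which a point moves along its unit vector and the vector turns freely. For every $N\ge 2$ we find the cut time of every geodesic. Addition formulas for a Lamé equation describe two Maxwell strata generated by reflections, and we prove that a generic geodesic is optimal exactly up to the first of the two Maxwell times. Both strata contain cut points, whereas on $\mathrm{SH}(2)$ only one is needed. As consequences, all globally minimizing geodesics are classified, and $\mathrm{SH}(2)$ embeds in $M_N$ with distances preserved.

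## 1 Introduction

A sub-Riemannian problem asks for the shortest curves tangent to a given distribution. The Pontryagin Maximum Principle supplies the candidates, called geodesics. The main task is then to find the cut time of each geodesic, the last instant up to which it is shortest [4]. This has been done for several homogeneous structures, including the Heisenberg group, the Killing-form structures on $\mathrm{SU}(2)$, $\mathrm{SO}(3)$ and $\mathrm{SL}(2)$ [5], the group $\mathrm{SE}(2)$ [6], and the Engel and Cartan groups; see the survey [7]. On $\mathrm{SH}(2)$, Butt, Sachkov and Bhatti parametrized the geodesics and described the Maxwell strata generated by reflections [1]. They later found the first Maxwell time [2] and proved that it gives the cut time [3].

We consider the same problem in pseudo Euclidean space of signature $(N,1)$, where the state space has dimension $2N+1$. For $N\ge2$ the geodesics have two moduli instead of one, and most of them are not planar. We extend the parametrization and the Maxwell strata of [1] to this setting. The main result, Theorem 7.3, gives the cut time of every geodesic for all $N\ge2$. For a generic geodesic it is the first positive zero of one of two explicit functions, each monotone between its poles.

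Other extensions of [1] treat general norms [8] and non-unimodular solvable groups [9] in dimension three, and obtain extremals or upper bounds on the cut time. Geodesics without cusps of the Euclidean analogue on $\mathbb R^3\times S^2$ are studied in [10]. The cut time of the nilpotent approximation of $M_N$ is known [11]. We know of no earlier computation of the cut time on $M_N$ for $N\ge2$.

Our upper bound uses the reflection method of [1, 6]. The lower bound comes from minimizing the distance over certain curves in the Maxwell strata, along which an arc can slide without changing its length. This sliding extends the cyclic shift of periodic arcs used on Sol in [12], and resembles the bicycle correspondence [13]. The remaining two-dimensional problem is handled by Jacobi's method of complete integrals, applied at both real and complex times.

Section 2 states the problem and Section 3 applies the Maximum Principle. Section 4 integrates the extremals. Section 5 describes the Maxwell strata, and Section 6 proves that they are nondegenerate. The cut time is computed in Section 7. Sections 8 and 9 contain open questions and the conclusion.

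## 2 Problem Statement

### 2.1 Sub-Riemannian Problem on $M_N$

Let $\langle\cdot,\cdot\rangle$ be the form of signature $(-,+,\dots,+)$ on $\mathbb R^{N,1}$, and let $H^N$ be the future sheet of $\langle n,n\rangle=-1$. On $M_N=\{q=(x,n)\}=\mathbb R^{N,1}\times H^N$ consider
$$\dot x=un,\qquad \dot n=v\in T_nH^N,\qquad \int\sqrt{u^2+\langle v,v\rangle}\,dt\to\min,\tag{2.1}$$
with $u\in\mathbb R$ and fixed endpoints. Motions of $\mathbb R^{N,1}$ preserving the time orientation act transitively by isometries. For $N=1$ and $n=(\cosh z,\sinh z)$, this is the problem of [1].

### 2.2 Controllability and Existence of Solutions

The distribution and its first brackets span the tangent space. Thus the distance $d$ is finite and continuous. By homogeneity it is complete, so closed balls are compact and minimizers exist [4].

All geodesics have unit speed, and $t_{\rm cut}=\sup\{t:d(q(0),q(t))=t\}$. The *arc of length $\ell$ and phase $\tau$* is the restriction of a geodesic to $[\tau,\tau+\ell]$. The subscripts $0,1$ on $n$, on $F$ below, and on their derivatives denote values at the ends of the arc. We put
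$$X=x(\tau+\ell)-x(\tau),\qquad c=-\langle n_0,n_1\rangle .$$
Derivatives in the phase are taken at fixed $\ell$.

## 3 Pontryagin Maximum Principle

### 3.1 Extremal Trajectories

The momentum $p$ conjugate to $x$ is constant. On an abnormal extremal the momentum conjugate to $n$ vanishes and $\langle p,n\rangle=0$, so the adjoint equation gives $u=0$. A minimizer with $u=0$ is a geodesic of $H^N$, which is also normal. Hence every minimizer is normal and analytic. With $F=\langle p,n\rangle$, the normal equations are
$$\dot x=Fn,\qquad \ddot n=(1-2F^2)n-Fp,\qquad H:=F^2+\langle\dot n,\dot n\rangle=1.\tag{3.1}$$

**Proposition 3.1.** *For $N\ge2$, every geodesic of $M_N$ lies in an isometric copy of $M_2$, and its cut times in the two spaces agree.*

*Proof.* Take $x(0)=0$. By (3.1), $x$ and $n$ stay in any three-dimensional subspace containing $n(0),\dot n(0),p$, and such a subspace is Lorentzian. A competing geodesic lies in another such subspace, and both subspaces contain $n_0,n_1,X$. An isometry fixing these vectors maps the second subspace to the first. ∎

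From now on $N=2$.

### 3.2 First Integrals

Define the cross product by $\langle A\times B,\cdot\rangle=\det(A,B,\cdot)$. The vector $x\times p+n\times\dot n$ is constant, so
$$X\times p+n_1\times\dot n_1-n_0\times\dot n_0=0.\tag{3.2}$$
Put $\mu=\langle p,p\rangle$ and $j=\det(n,\dot n,p)$. Both are constant, and after a reflection we may assume $j\ge0$. The Gram determinant of $n,\dot n,p$, together with (3.1), gives
$$\dot F^2=(\mu+F^2)(1-F^2)-j^2=(a-F^2)(F^2-b),\qquad \ddot F=(a+b-2F^2)F.\tag{3.3}$$
This defines the moduli $b\le a$. They satisfy
$$0\le a\le1,\qquad \mu=1-a-b,\qquad j^2=(1-a)(1-b).$$
Where $F^2\ne1$ we have
$$p=-Fn+\frac{\dot F\,\dot n+j\,n\times\dot n}{1-F^2}.\tag{3.4}$$
Thus every solution of (3.3) with $a<1$ comes from a geodesic, unique up to isometry.

## 4 Parametrization of Extremal Trajectories

### 4.1 Decomposition of the Set of Geodesics

There are four classes.

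1. *Critical:* $ab=0$. Then $F\equiv0$ or $F=\pm\sqrt a\,\operatorname{sech}\sqrt a(t-t_0)$.
2. *Planar:* $a=1$, $b\neq0$. These are geodesics of $\mathrm{SH}(2)$. For $b=1$ they are *lines*, with $n$ constant.
3. *Helices:* $0<a=b<1$. Then $F$ is constant.
4. *Generic:* $0<a<1$, $b<a$, $b\ne0$.

For $b\ne0$ the following table gives $F$, up to sign and time shift, and defines a function $w$. The elliptic modulus is $\kappa$.

| | $\omega^2$ | $\kappa^2$ | $F(t)$ | $w(\ell)$ |
|---|---|---|---|---|
| $b>0$ | $a$ | $1-b/a$ | $\sqrt a\,\mathrm{dn}\,\omega t$ | $\omega\,\mathrm{cs}\,\omega\ell$ |
| $b<0$ | $a-b$ | $a/(a-b)$ | $\sqrt a\,\mathrm{cn}\,\omega t$ | $\omega\,\mathrm{ds}\,\omega\ell$ |

The isometry $x\mapsto-x$ changes the sign of $F$. Put
$$\Pi=2K(\kappa)/\omega .$$
Then $\Pi\to\infty$ as $b\to0$ and $\Pi\to0$ as $b\to-\infty$, uniformly in $a$. Both $F$ and $w$ are periodic under a shift by $\Pi$ if $b>0$, and antiperiodic if $b<0$.

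The function $w$ is odd, $w=1/\ell+O(\ell)$, and $w'^2=(w^2+a)(w^2+b)$. For a generic geodesic,
$$F(t)=\pm i\,w(t-t_*),\tag{4.1}$$
where $t_*$ is a complex pole of $F$.

### 4.2 Integration of the Horizontal Subsystem

**Theorem 4.1.** *Let $j\mu\ne0$ and $\vartheta(t)=j\int_0^t(\mu+F^2)^{-1}dt$. Then*
$$n=\frac F\mu\,p+\psi,\qquad x=\frac1\mu\Big(p\int F^2dt+F\dot\psi-\dot F\psi\Big)+\mathrm{const}.$$
*Here $\psi\perp p$ and $\langle\psi,\psi\rangle=-(\mu+F^2)/\mu$. The polar angle of $\psi$ in $p^\perp$, which is hyperbolic if $\mu>0$, equals $\sqrt{|\mu|}\,\vartheta+\mathrm{const}$.*

*Proof.* Define $\psi$ by the first formula. Its norm follows from $\langle n,n\rangle=-1$, and its angular velocity from $j=\det(\psi,\dot\psi,p)$. Since $\ddot\psi=(1-2F^2)\psi$, the derivative of $F\dot\psi-\dot F\psi$ is $\mu F\psi$. ∎

The case $\mu=0$ is a limit of this one, and $j=0$ is treated in [1]. Note that $t\mapsto n(t)$ is injective if $\mu>0$ and $j\ne0$.

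### 4.3 Addition Formulas

Let $\chi$ be the odd and $\eta$ the even solution of the Lamé equations
$$\chi''=(2w^2+1)\chi-w,\quad \chi=\tfrac12\ell+O(\ell^3);\qquad \eta''=(2w^2+1)\eta,\quad \eta=\tfrac13j\ell^2+O(\ell^4).\tag{4.2}$$
Put
$$g=\int_0^\ell w\chi,\qquad h=\int_0^\ell w\eta=\chi\eta'-\eta\chi'.$$

At $0$ the homogeneous equation has an odd solution $1/\ell+O(\ell)$ and an even solution $\ell^2+O(\ell^4)$. The same holds at each pole of $w$, since $w$ is odd about it. Therefore $\chi$ and $\eta$ are meromorphic, with at most simple poles and with no constant term at a pole of $w$. The products $w\chi$ and $w\eta$ have no residues, so $g$ and $h$ are meromorphic too.

By (4.1), the same argument shows that $n$ and $x$ are meromorphic in $t$, with at most simple poles. Apart from the factor $j$, the functions $\chi,\eta,g,h$ depend analytically on $(a,b)$, $b\ne0$, up to the boundaries $a=0$, $a=b$ and $a=1$.

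For a generic geodesic, $w^2=\wp-(a+b)/3$ for a Weierstrass function $\wp$. With $t=\tau+\ell$, define
$$Y=\zeta(t-t_*)-\zeta(\tau-t_*)-\zeta(\ell),$$
where $\zeta$ is the Weierstrass zeta function. Then, with $w=w(\ell)$,
$$\begin{gathered}\partial_\ell Y=F_1^2+w^2,\qquad \partial_\tau Y=F_1^2-F_0^2,\qquad F_0^2+F_1^2=w^2+a+b-Y^2,\\ \dot F_1=-YF_1-wF_0,\qquad F_0F_1=wY-w'.\end{gathered}\tag{4.3}$$
The first line follows from $\zeta'=-\wp$ and the addition theorem for $\zeta$ [14]. In each identity of the second line, the difference of the two sides has no poles in $t$. It is multiplied by signs, not all positive, under the periods of $\wp$, so it vanishes.

**Proposition 4.2.** *On a generic geodesic, with all functions evaluated at $\ell$,*
$$c=\chi'-Y\chi,\qquad \det(n_0,n_1,p)=\eta'-Y\eta,\tag{4.4}$$
$$\begin{aligned}\langle X,n_0\rangle&=-F_0g-F_1\chi,&\det(X,n_0,p)&=-F_0h-F_1\eta,\\ \langle X,n_1\rangle&=-F_1g-F_0\chi,&\det(X,n_1,p)&=F_1h+F_0\eta,\end{aligned}\tag{4.5}$$
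$$\eta^2=1-2w\chi+\mu\chi^2.\tag{4.6}$$

*Proof.* Let $y''=(2w^2+1)y-\alpha w$ with $\alpha$ constant, and put $Z=y'-Yy$. By (4.3),
$$\partial_\ell^2Z=(1-2F_1^2)Z+\alpha F_0F_1,\qquad \partial_\ell\Big(F_0\int_0^\ell wy+F_1y\Big)=F_1Z .$$
By (3.1), the two left sides in (4.4) solve the first equation with $\alpha=1$ and $\alpha=0$ respectively. The initial data agree because $Y=-1/\ell+O(\ell)$. This proves (4.4).

The second equation then gives the first line of (4.5), and exchanging the ends gives the second line. Finally, compare the coefficients of $Y^2$ in the Gram identity
$$\det(n_0,n_1,p)^2=\mu(c^2-1)+2cF_0F_1-F_0^2-F_1^2 .\qquad∎$$

The Wronskian of $w-\mu\chi$ and $\eta$ equals $j$. So (4.6) gives Hermite's closed form, to be continued analytically from small $\ell>0$:
$$\mu\chi=w-\sqrt{w^2-\mu}\,\cosh\Big(j\sqrt\mu\int_0^\ell\frac{d\ell}{w^2-\mu}\Big).$$

**Proposition 4.3.** *Let $0<a<1$ and $b\neq0$. Let $\ell_*>0$ be a multiple of $\Pi$, with $w(\ell+\ell_*)=s\,w(\ell)$, $s=\pm1$. The residues of $\chi$ and $\eta$ at $\ell_*$ are*
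$$\rho=\frac{s-\cosh(\sqrt\mu\,\vartheta(\ell_*))}{\mu},\qquad \tilde\rho=-\frac{\sinh(\sqrt\mu\,\vartheta(\ell_*))}{\sqrt\mu},$$
*understood as limits if $\mu=0$. If $\mu=-\nu^2$ with $\nu>0$, then $0<\nu\vartheta(\Pi)<\pi$. Moreover, $\nu\vartheta(\Pi)\to\pi$ as $(a,b)\to(1,b_0)$ with $b_0>0$.*

*Proof.* For a generic geodesic, the phase derivatives of (4.4) tend to $-\rho\,\partial_\tau F_0^2$ and $-\tilde\rho\,\partial_\tau F_0^2$ as $\ell\to\ell_*$. Compare this with the following values at $\ell_*$, given by Theorem 4.1:
$$\mu c=(\mu+F_0^2)\cosh(\sqrt\mu\,\vartheta)-sF_0^2,\qquad \sqrt\mu\,\det(n_0,n_1,p)=(\mu+F_0^2)\sinh(\sqrt\mu\,\vartheta).$$
The formulas extend to helices and to $\mu=0$ by continuity.

If $\mu=-\nu^2$, then $b-\nu^2=1-a>0$ and
$$\nu\vartheta(\Pi)=\int_b^a\frac{\nu}{\sqrt r}\cdot\frac{j\,dr}{(r-\nu^2)\sqrt{(a-r)(r-b)}} .$$
The second factor is a measure of mass $\pi$, a point mass if $a=b$. The integral of $r-\nu^2$ against it is $\pi j$. Both claims follow. ∎

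## 5 Discrete Symmetries and Maxwell Strata

### 5.1 Equations of the Strata

Let $\varepsilon=\pm1$ and $m=\varepsilon n_1$. The Maxwell strata lie in the two hypersurfaces $\langle X,m-n_0\rangle=0$. For $N=1$, in the notation of [1],
$$\langle X,n_1-n_0\rangle=2R_1\sinh\tfrac z2,\qquad \langle X,n_1+n_0\rangle=-2R_2\cosh\tfrac z2,$$
so these hypersurfaces generalize the three surfaces in [1, Proposition 7.3].

Let $B_\varepsilon(e,k)$ be the set of pairs of points of $M_2$ satisfying
$$X\times(n_0+m)=-k(m-n_0),\qquad \langle m-n_0,m-n_0\rangle-\langle X,X\rangle=\sigma,\tag{5.1}$$
where always $\sigma=4(e-1)-k^2$. This set is invariant under orientation-preserving motions. A reflection changes the sign of $k$.

If $c^2\ne1$, put $C^2=(1+\varepsilon c)/2$ and $S^2=C^2-1$, and define
$$E_0=\frac{n_0+m}{2C},\qquad E_1=\frac{m-n_0}{2S},\qquad E_2=E_0\times E_1 .$$
This frame is orthogonal, with squares $-1,1,1$. We write $X_i$ and $p_i$ for components in it. Then (5.1) reads
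$$X_1=0,\qquad X_2=-k\,\frac SC,\qquad 4e=X_0^2+4C^2+\frac{k^2}{C^2}.\tag{5.2}$$
For real points, $C,S,X_0$ are real if $\varepsilon=1$ and purely imaginary if $\varepsilon=-1$. We write
$$\dot n_0=\zeta_0(CE_1-SE_0)+\xi_0E_2,\qquad \dot m=\zeta_1(CE_1+SE_0)+\xi_1E_2,$$
and $\zeta_\pm=\zeta_1\pm\zeta_0$, $\xi_\pm=\xi_1\pm\xi_0$. For real velocities these coefficients are real in both cases.

Define
$$f_\varepsilon=\varepsilon\chi-g,\qquad k_\varepsilon=\varepsilon\eta-h,\qquad e_\varepsilon=1+f_\varepsilon'.$$

**Proposition 5.1.** *For every arc of a generic geodesic whose length is not a pole of $f_\varepsilon$,*
$$\langle X,m-n_0\rangle=f_\varepsilon(\ell)\,(\varepsilon F_1-F_0).\tag{5.3}$$
*The vector $\hat X=X-f_\varepsilon p$ satisfies (5.1) with $(e,k)=(e_\varepsilon,k_\varepsilon)$. Moreover,*
$$e_\varepsilon^2-k_\varepsilon^2=\chi^2\,(2w^2+a+b-2\varepsilon w').\tag{5.4}$$

*Proof.* By analyticity we may take $\tau$ and $\ell$ in general position. Formula (5.3) follows from (4.5). It shows that $\hat X$ is orthogonal to $m-n_0$, as is $n_0+m$. Their cross product is therefore a multiple of $m-n_0$. Pairing with $p$ and using (4.5), we find that the factor is $-k_\varepsilon$.

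Next, $\langle\hat X,n_0\rangle=\langle\hat X,m\rangle=-\varepsilon\chi(F_0+\varepsilon F_1)$. Since $\partial_\tau\hat X=F_1n_1-F_0n_0$,
$$\langle\hat X,\partial_\tau\hat X\rangle=-\varepsilon\chi(F_1^2-F_0^2)=\varepsilon\,\partial_\tau c .$$
Thus $\hat X$ satisfies (5.2) with some $e$ independent of the phase. On the other hand, (4.3) and (4.4) give
$$C^2\hat X_0^2=\chi^2(F_0+\varepsilon F_1)^2=\chi^2(2w^2+a+b-2\varepsilon w')-(e_\varepsilon-2C^2)^2 .$$
As $C^2$ varies with the phase, comparison with (5.2) yields $e=e_\varepsilon$ and (5.4). ∎

### 5.2 The First Maxwell Times

For $0<a<1$ and $b\ne0$, let $t_\varepsilon(a,b)\in(0,\infty]$ be the first positive zero of $f_\varepsilon$.

**Proposition 5.2.**

1. *If $b>0$, then $t_-=\infty$ and $t_+$ is the only zero of $f_+$ in $(\Pi,2\Pi)$. If $b<0$, then $t_+$ and $t_-$ are the only zeros of $f_+$ in $(2\Pi,4\Pi)$ and of $f_-$ in $(\Pi,3\Pi)$. The finite times are continuous in $(a,b)$, and analytic for generic moduli.*
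2. *The function $t_+$ extends analytically to $a=1$, $b\ne0$, with value $2\Pi$. Near such a point, $t_+<t_-$. If $(a,b)\to(1,b_0)$ with $b_0>0$, then $k_+(t_+)\to-\infty$.*
3. *The function $t_-$ extends analytically to $a=0$, $b<0$. There $t_-<2\Pi$ and $\partial_bt_-\neq0$.*

*Proof.* (1) By (5.2), $f_+'\ge S^2\ge0$ and $f_-'\le-1$. Also $f_\pm(0)=0$. At a multiple $\ell_*$ of $\Pi$, the residues of $f_\varepsilon$ and $k_\varepsilon$ are $(\varepsilon+s)\rho$ and $(\varepsilon+s)\tilde\rho$. By Proposition 4.3, the ends of each stated interval are the first two positive poles of the function in question, and $f_-$ has no real poles when $b>0$.

Monotonicity now gives the location of the zeros and their continuity. For generic moduli the zeros are simple, because $F_1\not\equiv F_0$ at $\ell=t_+$, and so $S\not\equiv0$.

(2) For $a=1$ the residue $\rho$ at $2\Pi$ vanishes, by Proposition 4.3. Hence $\chi(2\Pi)=0$. A planar geodesic has $2\Pi$-periodic $n$ [1], so (3.2) gives $X=\mu^{-1}p\int F^2dt$ over this period. By (4.5),
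$$f_\pm(2\Pi)=\mu^{-1}\int_0^{2\Pi}F^2dt\ne0 .$$
For nearby moduli write $f_+=2\rho/(\ell-2\Pi)+f_{\rm reg}$. The analytic function $(\ell-2\Pi)f_+$ has a simple zero near $2\Pi$, at which $\ell-2\Pi=-2\rho/f_{\rm reg}$. For $a<1$ we have $\rho<0$, so this zero lies in the interval of (1) and equals $t_+$.

If $b<0$, then $f_-(2\Pi)>0$, and so $t_->t_+$ near $a=1$. If $b>0$, then
$$k_+(t_+)=-f_{\rm reg}\,\tilde\rho/\rho+O(1)=|f_{\rm reg}|\,\nu\cot(\nu\vartheta(\Pi))+O(1)\to-\infty .$$

(3) As $a\to0$, the curve $n$ tends to a geodesic of $H^2$ and $F/\sqrt a\to\cos\omega t$. Apply (5.3) to the arc $[-\ell/2,\ell/2]$. In the limit,
$$f_-=-\frac{2\cosh^2(\ell/2)}{1+\omega^2}\Big(\tanh\frac\ell2+\omega\tan\frac{\omega\ell}2\Big),\qquad \omega^2=-b .$$
The bracket has its first zero at $\omega\ell\in(\pi,2\pi)$, and both of its partial derivatives are positive. ∎

Define the open sets
$$D_0=\{0<b<a<1\},\qquad D_\pm=\{b<0<a<1,\ t_\pm<t_\mp\}.$$
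By Proposition 5.2, all three are nonempty.

For generic moduli, let $L=\min(t_+,t_-)=t_\varepsilon$, and write $e,k,\chi,\dots$ for the values of $e_\varepsilon,k_\varepsilon,\chi,\dots$ at $L$. By Proposition 5.1, **the ends of every arc of length $L$ lie in $B_\varepsilon(e,k)$.** Put
$$\lambda=\varepsilon/\chi,\qquad \varpi=\eta/\chi .$$
If $L=t_-=2\Pi$, this means $\lambda=0$ and $\varpi=\tilde\rho/\rho\neq0$.

**Proposition 5.3.**

1. *On $D_0$ we have $\sigma>0$ and $\chi\ne0$.*
2. *If $b<0$ and $t_+=t_-$, then $|e|=|k|$. On $D_0\cup D_+\cup D_-$, the value $c$ on arcs of length $L$ is not constant in the phase, and $|e|>|k|$.*
3. *On $D_\pm$ we have $|\varpi|>|\lambda|$ and $k\ne0$. If also $L>2\Pi$, then $\chi<0$.*
4. *If $b<0$, $\varepsilon=1$ and $t_+\le t_-$, both roots of $4r^2-4er+k^2$ exceed $1$. In particular, $\sigma<0$ and $|k|>2$.*

*Proof.* We use $2\chi=f_+-f_-$.

(1) Here $F$ has constant sign, so $X$ is timelike. Thus $\sigma>0$, and $f_-\ne0$ by (5.3).

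(2) We have $\chi=0$ exactly when $t_+=t_-$. Apply (5.4) in that case. Otherwise $c$ is not constant, by (4.4) or, when $L=2\Pi$, by Proposition 4.3. Then (5.2) gives $|e|>|k|$.

(3) By monotonicity of $f_\pm$, we have $\chi>0>w$ if $L<2\Pi$, and $\chi<0<w$ if $L>2\Pi$. Since $\mu>0$, (4.6) gives $|\eta|>1$, that is, $|\varpi|>|\lambda|$. This inequality is clear for $L=2\Pi$.

Suppose $k=0$ on $D_-$. Then $X$ is parallel to $n_1-n_0\ne0$. At a phase with $F_1=F_0$ we get $\int F^2dt=\langle p,X\rangle=0$, which is impossible. On $D_+$ use (4).

(4) Here $\chi\le0$ and $2\Pi<L<3\Pi$. Take an arc centered at a zero of $F$. Then $F_0=-F_1\ne0$ and $\dot F_1/F_1>0$. Also $X_0=0$ by (5.3), so $C^2>1$ is a root of the quadratic by (5.2). By (4.3) and (4.4),
$$2C^2-e=\chi(w-Y)=\chi\dot F_1/F_1\le0 .$$
Thus $C^2$ is the smaller root. The value of the quadratic at $1$ is $-\sigma$, and the product of its roots is $k^2/4$. ∎

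### 5.3 Upper Bound on the Cut Time

We use two known results.

- On $\mathrm{SH}(2)$ the cut time is $2\Pi$ for planar geodesics, that is, $4K$, $4\kappa K$ or $2\pi$. It is infinite for critical ones [3].
- A normal geodesic without abnormal segments is not minimizing beyond a critical point of the exponential map [4, Chapter 8].

**Proposition 5.4.** *For generic geodesics and helices, $t_{\rm cut}\le\min(t_+,t_-)$. For planar geodesics, $t_{\rm cut}\le2\Pi$.*

*Proof.* Suppose a generic geodesic is minimizing on an interval longer than $t_\varepsilon$. In the interior of this interval choose an arc of length $t_\varepsilon$ with $\varepsilon F_1\ne F_0$. The reflection $\iota$ in $(m-n_0)^\perp$ exchanges $n_0$ and $m$, and it fixes $X$ by (5.3). Replace $(u,n)$ on this arc by $(\varepsilon u,\varepsilon\iota n)$ with time reversed. The ends and the length do not change. We obtain a minimizer with discontinuous control, which is impossible.

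Now approximate a helix by such arcs with $\varepsilon=1$. On the helix $\dot n=p\times n$ by (3.4). At $\ell=t_+$ we have $n_1\ne n_0$, by Theorem 4.1 and $t_+<2\pi/\sqrt a$, and $\iota p=p$. So the reflected arcs converge to the same helix, with the same covector. Hence the exponential map is not locally injective there and has a critical point. A helix has no abnormal segments, because $u\neq0$.

The planar bound follows from the bound on $\mathrm{SH}(2)$. ∎

### 5.4 Sliding along the Strata

**Proposition 5.5.** *Let $k\ne0$, and let a geodesic arc of length $\ell>0$ realize the minimum of $d$ on $B_\varepsilon(e,k)$. Then the ends of all arcs of length $\ell$ of this geodesic lie in $B_\varepsilon(e,k)$. Moreover, one of the following holds:*

1. *the geodesic is generic and $\ell=t_\varepsilon\le t_{-\varepsilon}$;*
2. *$\varepsilon=1$, and the geodesic is a line or a helix with $\ell\le t_+$.*

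*Proof.* We first show that when the first point moves horizontally, the second can move horizontally with equal speed so that the pair stays in $B_\varepsilon(e,k)$.

Suppose $c\ne1$. Write $\dot X=u_1m-u_0n_0$ and $u_\pm=u_1\pm u_0$. Differentiating the frame gives $2\dot C=S\zeta_-$ and $2\dot S=C\zeta_-$. At $X_1=0$ it also gives
$$\dot X_0=Cu_--\frac{X_2\xi_+}{2C},\qquad \dot X_1=Su_+-\frac{X_0\zeta_+}2+\frac{X_2\xi_-}{2S},\qquad \dot X_2=-\frac{X_0\xi_+}{2C}.$$
Let $(u_1,\zeta_1,\xi_1)$ be the Euclidean reflection of $(u_0,\zeta_0,-\xi_0)$ in the plane orthogonal to
$$A=\big(S,\,-X_0/2,\,-k/(2C)\big).$$
The nonzero vector $A$ is real or purely imaginary, so the reflection is real and the speeds are equal. We have
$$(u_+,\zeta_+,\xi_-)\perp A,\qquad (u_-,\zeta_-,\xi_+)\parallel A .$$
The first relation says $\dot X_1=0$. The second says that $k=-X_2C/S$ and $\sigma=4S^2+X_0^2-X_2^2$ are preserved. This is the required differential equation.

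If $c=1$, then $\varepsilon=1$ and $X$ is a nonzero multiple of $n_0$. With the first point fixed, the linearization of (5.1) is $k\dot n_1+X\times\dot n_1=0$, $u_1=0$. It has only the zero solution. So $B_+(e,k)$ is smooth of codimension three there, and the second velocity is a unique smooth function of the first. The speeds are equal by continuity from $c\ne1$.

Now move the first point along the given arc, and prolong the arc by the path of the second point. The shifted arcs have length $\ell$ and ends in $B_\varepsilon(e,k)$, so they are minimizers. Hence the prolongation is the geodesic itself. The first claim follows by analyticity.

It remains to examine the four classes.

- On a critical geodesic, $F\to0$ and $c\to\cosh\ell$ as $\tau\to\infty$. Then (5.1) forces $k=0$, which is excluded.
- On a planar geodesic, the left side of the first equation in (5.1) is normal to the plane, and the right side lies in it. So $m=n_0$ and $X\parallel n_0$ at all phases. Then $\varepsilon=1$, the vector $X\ne0$ is constant, and the geodesic is a line.
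- On a helix $X$ is timelike, so $\varepsilon=1$. Proposition 5.4 gives $\ell\le t_+$.
- On a generic geodesic, $\ell\le\min(t_+,t_-)$ and (5.3) vanishes at all phases. In this range $\varepsilon F_1\equiv F_0$ only at a pole of $f_\varepsilon$, where the right side of (5.3) tends to a nonzero multiple of $\dot F_0$. Hence $f_\varepsilon(\ell)=0$. ∎

## 6 Nondegeneracy of the Maxwell Strata

**Theorem 6.1.** *On each of $D_0,D_+,D_-$, the map $(a,b)\mapsto(e,k)$ is a local diffeomorphism, and*
$$dL=\lambda\,de-\varpi\,dk .\tag{6.1}$$

The proof occupies this section. All arcs have length $L$, and their phases may be complex.

### 6.1 Momenta at the Maxwell Time

Fix $n_0,m$, and let $X_1=0$ and $X_0p_1\ne0$. Equation (3.2) and the equality of $H$ at the two ends are together equivalent to
$$\zeta_-=-X_0p_1,\quad S\xi_+=X_2p_1,\quad C\xi_-=X_2p_0-X_0p_2,\quad X_0\zeta_+=\frac{X_2\xi_-}S-4SCp_0 .\tag{6.2}$$
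Thus, for fixed $X$, the end velocities are linear functions of $p$.

Define $e,k$ by (5.2), and introduce coordinates $\lambda,\beta,p_1$ by
$$p=-\frac\lambda2X-\beta\,\frac CS\,E_2+p_1E_1 .\tag{6.3}$$
Then (6.2) becomes
$$\zeta_-=-X_0p_1,\qquad \xi_+=-\frac{kp_1}C,\qquad \xi_-=\frac{X_0\beta}S,\qquad \zeta_+=2SC\lambda-\frac{k\beta}{SC}.\tag{6.4}$$
Averaging over the two ends, we have
$$4H=\zeta_+^2+\zeta_-^2+\xi_+^2+\xi_-^2+4C^2p_0^2+4S^2p_1^2,\qquad 2j=\zeta_+p_2-Cp_1\xi_++Sp_0\xi_- .$$
Substitute (6.3) and (6.4). Then eliminate $p_1^2=\mu+p_0^2-p_2^2$, and eliminate $X_0^2$ by (5.2). The quantity $C$ cancels:
$$H=e\,\Xi-2k\lambda\beta-\mu,\qquad 2j=k\,\Xi-2e\lambda\beta,\qquad \Xi=\mu+\tfrac14\sigma\lambda^2-\beta^2+k\lambda\beta .\tag{6.5}$$

For an actual arc, (4.4) and (4.5) give $X_0=-2\varepsilon\chi p_0$ and $2SCp_2=\varepsilon(h+\eta c)/\chi$. Hence $\lambda$ is the number defined in Section 5.2, and $\beta=\lambda k/2-\varpi$. Both are real and independent of the phase.

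By Proposition 5.3(2), we can vary $(a,b)$ and adjust the phase so that $c$ is fixed. After applying motions, $n_0$ and $n_1$ are fixed too. The first variation formula gives
$$dL=\langle p,dX\rangle=\tfrac14\lambda\,d\sigma+\beta\,dk,$$
which is (6.1).

### 6.2 A Quadratic Form

Where $\dot F\ne0$, the equations $H=1$ and $\det(n,\dot n,p)=j$ locally determine $\dot n=V(n;p,j)$. For $z=(\delta p,\delta j)$, let $V_z$ be the derivative of $V$ at fixed $n$. Put
$$\varphi=\langle\delta p,n\rangle,\qquad Q_t(z)=\varphi^2+\langle V_z,V_z\rangle .$$
Expanding $V_z$ in $\dot n$ and $n\times\dot n$ gives
$$Q_t(z)=\frac{\varphi^2}{1-F^2}+\frac{(1-F^2)\Lambda^2}{\dot F^2},\qquad \Lambda=\delta j+\frac{jF\varphi}{1-F^2}-\det(n,\dot n,\delta p).\tag{6.6}$$

This function is meromorphic in $t$. It is regular at the poles of $F$, because $\varphi$ and $n\times\dot n=\mathrm{const}-x\times p$ have at most simple poles. By its definition, its only other possible poles are the zeros of $\dot F$. These zeros are simple, $F$ is even about each of them, and $\dot\Lambda=0$ there by (3.4). So $Q_t$ has no residues, and
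$$G(z)=\int_\tau^{\tau+L}Q_t(z)\,dt$$
is independent of the complex path. We also write $G$ for the associated bilinear form. A vector $r\in p^\perp$ is identified with $(r,0)$.

**Proposition 6.2.** *Let $n_0,n_1$ be finite and fixed, with $\dot F_0\dot F_1\ne0$. The formula*
$$G\big((\delta p,\delta j),(r,r')\big)=\langle\delta X,r\rangle$$
*holds in each of the following cases:*

1. *for all $(r,r')$, if $\delta$ is a variation through arcs of solutions of (3.1), of any length;*
2. *for $r\perp p$ and $r'=0$, if $\delta p,\delta X,\delta\dot n_0,\delta\dot n_1$ satisfy the linearizations of (3.2) and of $H=1$ at both ends.*

*Proof.* The functions $H$ and $j$ are in involution, so the form $\langle V,dn\rangle$ is closed. Let $W(p,j)$ be its integral from $n_0$ to $n_1$, along a path that follows the arc and avoids singular points. Differentiating $\langle V,V\rangle=1-\langle p,n\rangle^2$ once shows that $dW=-\langle X,dp\rangle$ at the parameters of any nearby solution joining $n_0$ to $n_1$. Differentiating it twice shows that $d^2W=-G$. This proves (1).

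Put $\tilde X=-\nabla_pW$. Lorentz invariance of $W$ says that $\tilde X$ and the end values of $V$ satisfy (3.2) for all nearby $(p,j)$. In case (2) we therefore have $(\delta\tilde X-\delta X)\times p=0$. So $\langle\delta\tilde X,r\rangle=\langle\delta X,r\rangle$ for $r\perp p$. ∎

Call an arc *real* if $\tau\in\mathbb R$, and *imaginary* if $\tau\in t_*+\mathbb R$. On the latter line, by (4.1), the vectors $n/i,\dot n/i,p$ have a real Gram matrix of signature $(2,1)$. Their real span is constant, because $n/i$ solves a real equation. This span contains $X$ and $n_0\times n_1$. For an imaginary arc, a *real vector* will mean a vector of this span.

On the real line $1-F^2>0$, so both terms of (6.6) are nonnegative for real $z$. On the other line $F,\dot F,\varphi$ are imaginary and $\Lambda$ is real, so both terms are nonpositive. Put $G^\sharp=G$ for real arcs and $G^\sharp=-G$ for imaginary arcs.

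**Proposition 6.3.** *Suppose a real or imaginary arc contains $l$ zeros of $\dot F$, all in its interior. Then every real subspace on which $G^\sharp\le0$ has dimension at most $l$.*

*Proof.* Require $\Lambda=0$ at these zeros. This defines a subspace of codimension at most $l$, on which $G^\sharp$ is the ordinary integral of a nonnegative function. If the integral vanishes, then $\varphi\equiv0$. Hence $\delta p=0$, since $n,\dot n,\ddot n$ span the space at a general time. Then $\Lambda\equiv0$ gives $\delta j=0$. ∎

### 6.3 A Negative Direction

If $b<0$, the zeros of $\dot F$ on each of the two lines are spaced $\Pi$ apart.

**Proposition 6.4.** *Let $(a,b)\in D_\pm$ and $L\ge2\Pi$. On each line there is a nonempty open set of phases for which the arc contains exactly two zeros of $\dot F$ and $G^\sharp(r)<0$ for some real $r\perp p$.*

*Proof.* Recall that $L<3\Pi$.

*Case 1: $\varepsilon=1$.* Center the arc at a zero of $F$ on the real line, or at a pole on the other line. It contains two zeros of $\dot F$, and $F_0=-F_1$. Hence $\langle X,n_0+n_1\rangle=\langle p,n_0+n_1\rangle=0$. By (5.2), multiplied by $C^2$, and Proposition 5.3(4), we have $C^2>1$.

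Formulas (6.3)–(6.5) hold at this phase by continuity. Vary $X_0$ from $0$ with $k,\lambda,\beta,p_1$ fixed. Then $\mu,H,j$ are stationary. Proposition 6.2(2) gives
$$G(r)=-2\chi\langle r,r\rangle\qquad\text{for } r\parallel E_0 .$$
Here $\chi<0$. Take $r=n_0+n_1$ for the real arc and $r=(n_0+n_1)/i$ for the imaginary arc. In both cases $G^\sharp(r)=8\chi C^2<0$, and this inequality persists at nearby phases.

*Case 2: $\varepsilon=-1$.* We first show that
$$\Delta:=\tfrac14\sigma\lambda^2+\beta^2>0 .$$
If $L=2\Pi$, then $\lambda=0$ and $\beta\ne0$. If $L>2\Pi$, then $\lambda>0$, and we take the real arc centered at a zero of $F$. There $p_1=0$, and (6.3), (6.4) give
$$\mu+\lambda\langle p,X\rangle=\Delta-S^2\lambda^2+\frac{\beta^2}{S^2},\qquad \lambda\frac{\dot F_1}{F_1}=S^2\lambda^2-\frac{\beta^2}{S^2}.$$
Thus $\Delta=\mu+\lambda\big(\int F^2dt+\dot F_1/F_1\big)>0$.

Now take an arc in general position on either line, containing two zeros of $\dot F$. Use $p_0,p_2$ as coordinates on $\langle p,p\rangle=\mu$. At fixed $p$, formulas (6.2) give
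$$\frac{\partial(\zeta_0,\xi_0)}{\partial(X_0,X_2)}=-\frac{\varepsilon\dot F_1}{2SCX_0},\qquad \frac{\partial(H,j)}{\partial(\zeta_0,\xi_0)}=-2\dot F_0 .$$
At fixed $X$ and $\mu$, formulas (6.5) and (6.3) give
$$\frac{\partial(H,j)}{\partial(\lambda,\beta)}=-2(e^2-k^2)\Delta,\qquad \frac{\partial(p_0,p_2)}{\partial(\lambda,\beta)}=\frac{CX_0}{2S}.$$
So keeping $H$ and $j$ constant defines $(X_0,X_2)$ as a function of $(p_0,p_2)$, with Jacobian
$$-\frac{4S^2(e^2-k^2)\Delta}{\varepsilon\dot F_0\dot F_1}.$$

By Proposition 6.2(2), $G=-dp_0\,dX_0+dp_2\,dX_2$ on $p^\perp$. In these coordinates the metric of $p^\perp$ has determinant $-\mu/p_1^2$. Also $2Sp_1=-(F_0+F_1)$. Hence, in a real orthonormal basis of the Lorentzian plane $p^\perp$,
$$\det G|_{p^\perp}=-\frac{(F_0+F_1)^2}{\dot F_0\dot F_1}\cdot\frac{(e^2-k^2)\Delta}{\mu}.$$
The arc contains two simple zeros of $\dot F$, and the poles of $\dot F$ are double. So the first fraction is positive on both lines. Therefore $G|_{p^\perp}$ is indefinite. ∎

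### 6.4 Proof of Theorem 6.1

Suppose a nonzero variation of $(a,b)$ has $\delta e=\delta k=0$. Take a real or imaginary arc with
$$SCX_0\,p_1\,\dot F_0\dot F_1\,\partial_\tau c\ne0 .$$
This excludes only a discrete set of phases. Vary the arc with $n_0,n_1$ fixed, as in Section 6.1. Then $\delta X=0$ by (5.2). By Proposition 6.2(1), the real vector $z_0=(\delta p,\delta j)$ lies in the kernel of $G$. It is nonzero, since $(\mu,j)$ are local coordinates on the moduli.

If $b>0$, an imaginary arc contains no zeros of $\dot F$, because $w'^2=(w^2+a)(w^2+b)$. This contradicts Proposition 6.3.

Let $b<0$. For $(\delta\lambda,\delta\beta)\in\mathbb R^2$, vary (6.3) and (6.4) with $n_0,n_1,X$ fixed, and choose $\delta p_1$ so that $\delta H=0$. This is possible because $\partial H/\partial\mu=e-1\neq0$ in (6.5). Call the resulting vector $z(\tau)=(\delta p,\delta j)$.

These vectors form a plane $T_\tau$ containing $z_0$. On both lines this plane is real, because $X$, $(C/S)E_2=n_0\times m/(2S^2)$ and $p_1E_1$ are real. By Proposition 6.2(2),
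$$G(T_\tau,p^\perp)=0.\tag{6.7}$$

We claim that $G(z(\tau))$ is independent of $\tau\in\mathbb C$. By (6.5), $\delta\mu$ and $\delta j$ do not depend on $\tau$, so $\partial_\tau z\in p^\perp$. By (6.7),
$$\partial_\tau\,G(z(\tau))=Q_{\tau+L}(z)-Q_\tau(z).$$
The end velocities (6.2) are linear in $p$, so the values of $H$ at the two ends are quadratic forms in $p$. These forms are equal, and the two terms above are their values at $\delta p$. This proves the claim.

We obtain a single real quadratic form $\mathcal M(\delta\lambda,\delta\beta)$, equal to $G|_{T_\tau}$ on both lines. It has a kernel, so it is semidefinite. Choose the real line if $\mathcal M\le0$, and the other line otherwise. Then $G^\sharp\le0$ on $T_\tau$.

If $L<2\Pi$, some arc in general position contains only one zero of $\dot F$. This contradicts Proposition 6.3.

If $L\ge2\Pi$, take an arc and a vector $r$ from Proposition 6.4. By (6.7), $r\notin T_\tau$ and $G^\sharp\le0$ on the three-dimensional space $T_\tau\oplus\mathbb Rr$. The arc contains two zeros of $\dot F$, which again contradicts Proposition 6.3. ∎

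## 7 Cut Time

### 7.1 Injectivity for $b>0$

Consider a helix, so that $\mu=1-2a$, and an arc with $\mu\ell^2>-4\pi^2$. Put $\theta=\sqrt\mu\,\ell/2$. Theorem 4.1 shows that its ends satisfy (5.1) with $\varepsilon=1$ and
$$-k=\Theta(a,\ell):=\frac{2a}\mu(\theta\coth\theta-1)=\sum_{l\ge1}\frac{4a\ell^2}{(1-2a)\ell^2+4\pi^2l^2},\tag{7.1}$$
$$\sigma=\ell^2+\frac{2(1-a)^2}{\mu^2}\,(\cosh2\theta-1-2\theta^2)>\ell^2 .\tag{7.2}$$
The function $\Theta$ is strictly increasing in $a$. So $(a,\ell)\mapsto(\Theta,\ell)$ is an open embedding into the half-plane $\mathbb R\times(0,\infty)$. Its domain contains all $\ell\le t_+(a,a)$, because $t_+(a,a)<2\pi/\sqrt a$. Let $\Gamma$ be the image of $\{\ell=t_+(a,a)\}$, and let $U$ be the image of $\{\ell>t_+(a,a)\}$.

**Proposition 7.1.** *The map $(-k,L)$ is injective on $D_0$ and takes its values in $U$.*

*Proof.* Along $\Gamma$ we have $\ell\to\infty$ as $a\to0$. As $a\to1$ we have $\ell\to2\pi$ and $\Theta\to\infty$. Thus $\Gamma$ is a properly embedded line, and it divides the half-plane into two components.

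The set $U$ is open and connected. It is closed in the complement of $\Gamma$, by the same limits and because $\Theta\to\infty$ as $\mu\ell^2\to-4\pi^2$. So $U$ is one of the components.

If $(a,b)$ approaches the boundary of $D_0$, then by Proposition 5.2 either $L\to\infty$, or $k\to-\infty$, or $(-k,L)$ approaches $\Gamma$. By Theorem 6.1 and $\lambda\ne0$, the map $(-k,L)$ is a local diffeomorphism. Hence the number of preimages is constant on each component. Since $L>\Pi\ge\pi$, this number is zero on the component other than $U$.

Finally, fix $\ell>2\pi$. The points $(\Theta,\ell)$ with large $\Theta$ lie in $U$, since for them $(2a-1)\ell^2$ is close to $4\pi^2$, and so $\ell>2\pi/\sqrt a$. As $\Theta\to\infty$, their preimages tend to the unique point $(1,b_0)$ with $2\Pi=\ell$. There $\partial_bt_+=2\partial_b\Pi\ne0$. So the level set $\{L=\ell\}$ near this point is a single arc, along which $k$ is strictly monotone. The number of preimages over $U$ is therefore at most one. ∎

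### 7.2 Injectivity for $b<0$

Put $y=|e|-|k|$.

**Proposition 7.2.** *The map $(y,L)$ is injective on each of $D_+$ and $D_-$.*

*Proof.* By Theorem 6.1, a level set of $L$ in $D_\varepsilon$ is a smooth curve. Along it $\lambda\,de=\varpi\,dk$ with $|\lambda|<|\varpi|$, so $|dk|<|de|$. Hence $y>0$ is strictly monotone on each component. It remains to show that there is only one component.

Follow a component in the direction of increasing $y$. Since $L/3<\Pi<L$, it has a limit point outside $D_\varepsilon$ with $0\le a\le1$ and $-\infty<b<0$. If $0<a<1$ there, then $t_+=t_-$ and $y=0$, which is impossible. By Proposition 5.2, the limit point has $a=1$ if $\varepsilon=1$, and $a=0$ if $\varepsilon=-1$.

On that boundary line $\partial_bt_\varepsilon\ne0$; for $a=1$ this follows from $t_+=4\kappa K(\kappa)$. So the limit point is determined by $L$, and the level set near it is a single arc in $D_\varepsilon$. Every component contains this arc. ∎

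### 7.3 The Main Theorem

**Theorem 7.3.** *Let $N\ge2$. The cut time of a unit speed geodesic of problem (2.1) with moduli $(a,b)$ is*
$$t_{\rm cut}=\begin{cases}+\infty,& ab=0,\\ 2\Pi,& a=1,\ b\ne0,\\ t_+,& 0<b\le a<1,\\ \min(t_+,t_-),& b<0<a<1.\end{cases}$$
*Here $t_\pm$ is the first positive zero of $\pm\chi(\ell)-\int_0^\ell w\chi$, with $\chi$ defined by (4.2).*

*Proof.* By Proposition 3.1 we take $N=2$. The upper bounds are Proposition 5.4. For the lower bounds, fix the initial point $q_0$.

*Case 1: $(a,b)\in D_0$.* Let $k,L$ be the values for these moduli. Then $(-k,L)\in U$, and in particular $k\ne0$.

Consider the compact set of points $q$ with $d(q_0,q)\le L$ that satisfy the first equation in (5.1) with this $k$ and $\varepsilon=1$. Let $\sigma_*$ be the maximum of $\sigma$ on this set, and let $e_*$ be the corresponding value of $e$. By the definition of $U$, the set contains the end of a helix arc of length $L$. So $\sigma_*>L^2$ by (7.2).

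Adding a small multiple of $n_0+n_1$ of suitable sign to $X$ preserves the first equation in (5.1) and increases $\sigma$. Hence every maximum point has $d=L$. That is, $\min d=L$ on $B_+(e_*,k)$.

Apply Proposition 5.5 to an arc realizing this minimum.

- It is not a line, since a line has $\sigma=L^2$.
- It is not a helix with $L\le t_+$, since $(|k|,L)\in U$.
- It does not have $b<0$, by Proposition 5.3(4).

So its moduli lie in $D_0$ and have the same $|k|$ and $L$. By Proposition 7.1 they equal $(a,b)$. By Proposition 5.5, all arcs of length $L$ of this geodesic are minimizing.

*Case 2: $(a,b)\in D_\varepsilon$.* Let $y_0>0$, $k_0\ne0$ and $L$ be the values for these moduli. On the hypersurface $\{X_1=0,\ c\ne1\}$, equations (5.2) define functions $e$ and $k$, and
$$4y=|X_0|^2+\big(2|C|-|k|/|C|\big)^2 .\tag{7.3}$$
Consider its nonempty subset
$$d(q_0,q)\le L,\qquad y=y_0,\qquad |k|\ge|k_0| .$$

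This subset is compact. Indeed, $k$ is bounded on it by (7.3), so we need only exclude $c\to1$. For $\varepsilon=-1$ this would mean $C\to0$, contrary to (7.3). For $\varepsilon=1$ it would mean $S\to0$, and so $\liminf\sigma\ge0$. But $\sigma=4y_0-(|k|-2)^2$ is bounded above by a negative number, by Proposition 5.3(4).

Maximize $|k|$ on this subset, and let $(e_*,k_*)$ be the values at a maximum point. Increasing $|C|$ with $|X_0|$ and $2|C|-|k|/|C|$ fixed preserves $y$ and increases $|k|$. Hence every maximum point has $d=L$, and so $\min d=L$ on $B_\varepsilon(e_*,k_*)$.

Apply Proposition 5.5 to an arc realizing this minimum. If $\varepsilon=1$, then $\sigma_*<0$, so $X$ is not timelike and $F$ changes sign. For either value of $\varepsilon$, the arc is therefore generic, with $b<0$ and $L=t_\varepsilon\le t_{-\varepsilon}$. Since $y_0>0$, Proposition 5.3(2) puts its moduli in $D_\varepsilon$. By Proposition 7.2 they equal $(a,b)$. Again all arcs of length $L$ are minimizing.

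*Case 3: the remaining geodesics.* If $F\equiv0$, the geodesic projects with unit speed onto a geodesic of $H^2$. It is therefore minimizing for all time.

The analytic function $t_+-t_-$ is not identically zero on $\{b<0<a<1\}$. So every other geodesic is a limit of geodesics from Cases 1 and 2, and limits of minimizing arcs are minimizing. If $b\neq0$, the approximating cut times tend to the stated value by Proposition 5.2. If $b=0$, they exceed $\Pi\to\infty$. ∎

**Corollary 7.4.** *Let $N\ge2$.*

1. *The cut time does not depend on the initial point chosen on the geodesic. A geodesic is globally minimizing exactly when $u\equiv0$ or $u=\pm\alpha\operatorname{sech}\alpha(t-t_0)$ with $0<\alpha\le1$.*
2. *The cut locus of $(0,n_0)$ lies in the union of the hypersurfaces $\langle x,n-n_0\rangle=0$ and $\langle x,n+n_0\rangle=0$, and in neither one alone. Each point outside this union is reached by exactly one minimizer.*
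3. *The inclusion $\mathrm{SH}(2)=M_1\subset M_N$ preserves distances.*

*Proof.* Item (1) follows from the theorem and Section 4.1.

The inclusion in (2) follows from (5.3), and from $n_1=n_0$ in the planar case. Arcs in general position with moduli in $D_\pm$ have $X_0\neq0$, so their ends lie in only one hypersurface. A minimizer to a point outside the union can be prolonged as a minimizer. A second minimizer to that point, followed by this prolongation, is analytic, so it coincides with the first.

Item (3) holds because the cut times of geodesics of $M_1$ agree with those found in [3]. ∎

## 8 Future Work

Theorem 7.3 and Proposition 4.2 give the cut locus in parametric form. We have not determined its stratification, the number of minimizers at each of its points, or the first conjugate locus. It would also be of interest to know whether the sliding of Section 5.4 has an analogue for left-invariant problems on the full group of motions of $\mathbb R^{N,1}$.

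## 9 Conclusion

We extended the parametrization of extremal trajectories and the description of Maxwell strata from the pseudo Euclidean plane to Minkowski space of any dimension, and found the cut time of every geodesic. Planar geodesics keep the cut times they have on $\mathrm{SH}(2)$. For generic geodesics and helices the cut time is the first zero of $f_+$ or $f_-$, and each alternative occurs on an open set of geodesics.
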